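\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{question}{Question}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\pp}{\mathcal{P}}
\newcommand{\q}{\mathcal{Q}}
\newcommand{\f}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^\infty}
\newcommand{\non}{\mathrm{non}(\mathcal{N})}
\newcommand{\cov}{\mathrm{cov}(\mathcal{N})}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\ca}{ca}
\DeclareMathOperator{\dcl}{dcl}
\DeclareMathOperator{\rank}{rank}

\title[When does completion restore the duality?]{When does completion restore the $L^1$-$L^\infty$ duality of a non-dominated model?}
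\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Klein and K\"ostenberger restored the $L^1$-$L^\infty$ duality for families of probability measures that decompose along pairwise disjoint supports. We ask which families have such a decomposition or, equivalently, when the duality holds on the completed $\sigma$-algebra. Our answer uses one obstruction of Fubini type, which we call a crossing. For an analytic family on a Polish space, the $\sigma$-convex hull is pre-Hahn-localizable if and only if there is no degenerate crossing. Under the continuum hypothesis (CH), this also characterizes the duality. After adding $\aleph_2$ random reals to a model of CH, an analytic family has the duality if and only if it has no crossing at all.

For finite-dimensional parametric models that are o-minimally definable up to equivalence of measures, we obtain a complete classification in ZFC. A geometric criterion determines whether the duality holds, fails, or depends on further axioms. For semialgebraic models with rational coefficients, an algorithm decides which case occurs. Finite samples from singular Gaussian laws realize all three cases. The same classification governs Kraft's criterion for strictly unbiased tests on the completed $\sigma$-algebra.
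\end{abstract}

\maketitle

\section{Introduction}

Let $\pp$ be a family of probability measures on a Polish space $\Omega$ with Borel $\sigma$-algebra $\f$. The robust analogue of $L^1$ is the space $L$ of finite signed measures that are dominated by a countable mixture of members of $\pp$. If $\pp$ is not dominated, a bounded linear functional on $L$ need not be given by a Borel function. Klein and K\"ostenberger \cite{KK} asked whether a canonical extension of the model repairs this. They showed that it does if the model is pre-Hahn-localizable with pairwise disjoint supports. In most of their examples, the supports are level sets of a strongly consistent estimator.

Their extension lies inside the completion $\f^\pp$, which consists of the sets whose inner and outer measure agree for every $P\in\pp$. These are all the events whose probabilities are already determined by the model. This suggests the following problem.

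\begin{question}\label{q}
For which families $\pp$ does integration identify $\LL(\f^\pp,\pp)$ with the dual space $L'$?
\end{question}

We approach Question \ref{q} through \emph{crossings}. Informally, in a crossing two statisticians draw their models independently, the two models are mutually singular, and yet there is one common observation which looks typical to each of them. The crossing is \emph{degenerate} if one statistician always uses the same model. Our main results are the following.

\begin{enumerate}
\item \emph{All analytic models} (Theorems \ref{thm:zfc} and \ref{thm:random}). Under CH, the duality holds if and only if there is no degenerate crossing. In the random model, obtained by adding $\aleph_2$ random reals to a model of CH, it holds if and only if there is no crossing.
\item \emph{Finite-dimensional models} (Theorem \ref{thm:tame}). For models that are o-minimally definable up to equivalence of measures, it suffices to look for crossings given by definable $C^1$ maps. If there is none, the duality holds in ZFC. If there is a degenerate one, it fails in ZFC. Otherwise it holds under CH and fails in the random model.
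\item \emph{Decidability} (Theorem \ref{thm:decide}). For semialgebraic models with rational coefficients, an algorithm finds the case that applies. If ZFC is consistent, it thus decides whether the duality is provable, refutable or independent.
\end{enumerate}

The positive statement in (2) needs no estimator. It covers models whose parameter no Lebesgue measurable statistic can recover (Example \ref{ex:contact}). For crossing-free analytic models outside the class in (2), we prove the duality only under CH and in the random model. We make no claim about its provability in ZFC for those models.

\subsection{Related Work and Contribution}

Decompositions into supports underlie Cohen's Hahn property \cite{Cohen}, the class (S) property of Liebrich, Maggis and Svindland \cite{LMS}, and the Hahn-localizability of \cite{KK}. These works relate such decompositions to duality and aggregation, and verify them in examples. Our contribution is a criterion for their existence. We keep the sample space fixed; for a universal construction that enlarges it, see Bouafia and De Pauw \cite{BDP}.

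The closest earlier work is due to De Pauw \cite{DP}. He proved that the duality is undecidable for certain Hausdorff measures, using a ``vertical-horizontal'' argument that he attributes to Fremlin. His examples already show that the disjointness assumption of \cite{KK} cannot be removed in ZFC. A Fubini obstruction to aggregation also appears in \cite[Example 3.3]{STZ}, and the passage from almost disjoint to disjoint supports under additional axioms is studied in \cite{Pan}. Our proof that crossings obstruct the duality adapts the Fremlin--De Pauw argument. What is new is the converse: in the random model for all analytic families, and in ZFC for definable ones, there is no other obstruction.

We borrow three further ideas. The separation of one measure from an analytic set of measures belongs to the theory of orthogonal kernels; see Mauldin, Preiss and von Weizs\"acker \cite{MPW} and Preiss \cite{Preiss}. The description of pre-Hahn-localizability in Theorem \ref{thm:zfc} is a short consequence of it. Our bookkeeping in the random model uses a cofinal Kurepa family, as in Todorcevic \cite{Tod}. Finally, decomposing Euclidean space by means of a basis of $\R$ goes back at least to Erd\H{o}s and Kakutani \cite{EK}. Schmerl \cite{Sch1,Sch2} proved that product configurations are the only obstruction in certain semialgebraic colouring problems, and obtained decision procedures for algebraic hypergraphs. Theorems \ref{thm:tame} and \ref{thm:decide} are measure-theoretic results in that spirit.

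\subsection{Organisation}

Section \ref{sec:prelim} fixes notation. Section \ref{sec:cross} introduces crossings and treats analytic models. Section \ref{sec:tame} classifies finite-dimensional models. Examples are given in Section \ref{sec:ex}, and the application to testing in Section \ref{sec:test}. The appendix proves two auxiliary lemmas.

\section{Preliminaries and Notation}\label{sec:prelim}

We work in ZFC and state further axioms where they are used. As usual, $\non$ is the least cardinality of a subset of $[0,1]$ that is not Lebesgue null, and $\cov$ is the least number of null sets covering $[0,1]$. For descriptive set theory we refer to \cite{Kechris}.

For a Polish space $Y$, let $\M(Y)$ be the Polish space of Borel measures of mass at most one. The relations $\ll$ and $\perp$ on $\M(Y)$ are Borel. A \emph{carrier} of a measure is a Borel set with null complement. A \emph{mixture} of members of $A\subseteq\M(Y)$ is a measure $\int_0^1\alpha_t\,dt$, where $t\mapsto\alpha_t\in A$ is Borel.

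Let $\pp\neq\varnothing$, and write $\co_\sigma(\pp)$ for its $\sigma$-convex hull. In the notation of \cite{KK}, we set
\[
L=\ca(\co_\sigma(\pp)),\qquad \Lambda=L\cap\M(\Omega).
\]
The space $\ca(\co(\pp))$ is dense in $L$, so both have the same dual. We call the model \emph{analytic} if $\Lambda$ is an analytic set. This holds whenever $\pp$ is analytic, and hence for every Borel parametrized family.

Integration embeds $\LL(\f^\pp,\pp)$ isometrically in $L'$. We say that \emph{the duality holds} if this embedding is onto.

A \emph{maximal singular family} is a maximal set $\q\subseteq\Lambda$ of pairwise singular probability measures. Every $\mu\in L$ is then a countable, norm convergent sum $\sum_Q\mu_Q$ with $\mu_Q\ll Q$. We call the model \emph{pre-Hahn-localizable} if $\co_\sigma(\pp)$ is so in the sense of \cite{KK}. This means that some maximal singular family has Borel sets $S_Q$ with $Q(S_R)=\delta_{QR}$.

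The next lemma is essentially classical. The labelling argument in its proof is McShane's; see \cite[Section 6]{DP}.

\begin{lemma}\label{lem:basic}
The following are equivalent:
\begin{enumerate}
\item The duality holds.
\item Some maximal singular family has pairwise disjoint carriers.
\item The measures $\mu\in\Lambda$ have carriers $C_\mu$ such that $C_\mu\cap C_\nu=\varnothing$ whenever $\mu\perp\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Assume (1). Take a maximal singular family $\q$ and an injection $c:\q\to[0,1]$. If $f$ represents the functional $\mu\mapsto\sum_Qc(Q)\mu_Q(\Omega)$, then $f=c(Q)$ $Q$-a.s. The disjoint sets $\{f=c(Q)\}$ therefore contain carriers, and (2) follows.

Assume (2), with carriers $S_Q$. A functional $\ell\in L'$ is represented on $\ca(Q)$ by a Borel function $f_Q$ with $|f_Q|\le\|\ell\|$. Put $f=f_Q$ on $S_Q$, and $f=0$ off all these sets. Each $\mu\in L$ lives on countably many $S_Q$, so $f$ is $\f^\pp$-measurable and represents $\ell$. This gives (1).

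To obtain (3) from (2), fix increasing finite algebras $\mathcal A_n$ that generate $\f$. For $D\in\f$, let $D^Q$ be the set of points of $S_Q$ at which $Q(D\mid\mathcal A_n)\to1$, where conditional probabilities are $0$ on null atoms. Martingale convergence gives $Q(D\triangle D^Q)=0$. Moreover, $Q(D\cap E)=0$ implies $D^Q\cap E^Q=\varnothing$. Hence we can take
\[
C_\mu=\bigcup_{Q:\,\mu_Q\ne0}\{d\mu_Q/dQ>0\}^Q .
\]
Finally, (3) clearly implies (2).
\end{proof}

We also need the following separation result; cf.\ \cite{MPW,Preiss}. The appendix contains a proof of this form of it.

\begin{lemma}\label{lem:sep}
Let $Y$ be Polish, $A\subseteq\M(Y)$ analytic, and $\rho\in\M(Y)$. If $\rho$ is singular to every mixture of members of $A$, then $\rho$ has a carrier that is null for every member of $A$.
\end{lemma}

\section{Crossings and their main properties}\label{sec:cross}

We first state the results of this section and then give the proofs.

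\begin{definition}\label{def:cross}
Let $(s,t)\mapsto\kappa_{st}$ be a Borel map from $[0,1]^2$ to $\M(\Omega)$ that is non-zero on a set of positive measure. Put
\[
\kappa_{s\bullet}=\int_0^1\kappa_{st}\,dt,\qquad \kappa_{\bullet t}=\int_0^1\kappa_{st}\,ds .
\]
We call $\kappa$ a \emph{crossing} of the model if
\begin{enumerate}
\item[(C1)] $\kappa_{s\bullet}\in\Lambda$ and $\kappa_{\bullet t}\in\Lambda$ for almost all $s$ and $t$;
\item[(C2)] $\kappa_{s\bullet}\perp\kappa_{\bullet t}$ for almost all $(s,t)$ with $\kappa_{st}\neq0$.
\end{enumerate}
It is \emph{degenerate} if $\kappa_{st}$ does not depend on $t$.
\end{definition}

Every Borel probability measure on a Polish space is an image of Lebesgue measure. We may therefore let $s$ and $t$ range over any such probability spaces, which we call \emph{standard}.

If the model dominates Lebesgue measure and all Dirac measures on the unit interval, as in the non-example of \cite{KK}, then $\kappa_{st}=\delta_s$ is a degenerate crossing. For the uniform laws on the horizontal and vertical segments of the unit square, $\kappa_{st}=\delta_{(s,t)}$ is a crossing.

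\begin{theorem}\label{thm:zfc}
Let the model be analytic.
\begin{enumerate}
\item It is pre-Hahn-localizable if and only if it has no degenerate crossing.
\item If it has a degenerate crossing, the duality fails. If it has none and CH holds, the duality holds.
\item If it has a crossing and $\non<\cov$, the duality fails.
\end{enumerate}
\end{theorem}

The main result of this section is a converse to (3).

\begin{theorem}\label{thm:random}
Let $V$ satisfy ZFC and CH, and let $V[G]$ be obtained by adding $\aleph_2$ random reals. In $V[G]$, an analytic model satisfies the duality if and only if it has no crossing.
\end{theorem}

It rests on a separation theorem for conditionally independent random measures, which is proved in ZFC. By a \emph{random measure} on a standard probability space $U$ we mean a Borel map $\mu:U\to\Lambda$. A \emph{random carrier} of $\mu$ is a Borel set $C\subseteq U\times\Omega$ whose section $C_u$ carries $\mu_u$ for almost every $u$. Below, $R,S,T$ are standard probability spaces with measures $dr,ds,dt$.

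\begin{proposition}\label{prop:core}
Let the model be analytic and have no crossing. Every random measure $\mu$ on $R\times S$ has a random carrier $C$ with the following property. For every $T$, every random measure $\nu$ on $R\times T$ has a random carrier $D$ such that, for almost all $(r,s,t)$,
\[
\mu_{rs}\perp\nu_{rt}\quad\Longrightarrow\quad C_{rs}\cap D_{rt}=\varnothing .
\]
\end{proposition}

Note that the intersection is empty rather than null, and that $C$ is chosen before $\nu$. Both points are needed for Theorem \ref{thm:random}.

\subsection{Proof of Theorem \ref{thm:zfc}}

(1) Let $(\kappa_s)$ be a degenerate crossing and $\rho=\int\kappa_s\,ds$. Then $0\neq\rho\in\Lambda$, and for almost every $s$ we have $\kappa_s\in\Lambda$ and $\kappa_s\perp\rho$. Suppose that $\q$ and $(S_Q)$ witness pre-Hahn-localizability. Choose $Q$ with $\rho_Q\ne0$ and set $D=S_Q\cap\{d\rho_Q/dQ>0\}$. For almost every $s$ we have $\kappa_s|_D\ll Q|_D\ll\rho$, and so $\kappa_s(D)=0$. Hence $\rho(D)=0$, a contradiction.

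Conversely, assume that there is no degenerate crossing. Let $\q$ be a maximal singular family and $Q\in\q$. The set $A=\{\alpha\in\Lambda:\alpha\perp Q\}$ is analytic. Suppose that a mixture $\bar\alpha=\int\alpha_s\,ds$ of its members is not singular to $Q$. Then $0\ne\bar\alpha|_B\ll Q$ for some Borel set $B$, and $\kappa_s=\alpha_s|_B$ is a degenerate crossing. So there is no such mixture. Lemma \ref{lem:sep} gives a carrier $S_Q$ of $Q$ that is null for all other members of $\q$.

(2) By Lemma \ref{lem:basic}, the duality implies pre-Hahn-localizability, so the first claim follows from (1). For the second, use CH to enumerate $\q$ as $(Q_\xi)$ in order type at most $\omega_1$. The sets $S_{Q_\xi}\setminus\bigcup_{\eta<\xi}S_{Q_\eta}$ are pairwise disjoint carriers.

(3) Let $\kappa$ be a crossing, and suppose that carriers $C_\mu$ as in Lemma \ref{lem:basic}(3) exist. Take a Borel set $E\subseteq[0,1]^2$ of positive measure on which $\kappa_{st}\ne0$ and $\kappa_{s\bullet},\kappa_{\bullet t}$ are mutually singular members of $\Lambda$. If $\kappa_{s\bullet}\in\Lambda$, let $N_s$ be the null set of those $t$ for which $C_{\kappa_{s\bullet}}$ does not carry $\kappa_{st}$. Otherwise put $N_s=\varnothing$. Define $N^t$ symmetrically. A non-zero measure cannot have two disjoint carriers, so
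\begin{equation}\label{eq:alt}
(s,t)\in E\quad\Longrightarrow\quad t\in N_s\ \text{ or }\ s\in N^t .
\end{equation}
Let $X$ be the union of the rational translates, modulo $1$, of a non-null set of size $\non$. Then $X$ meets every Borel set of positive measure. Fewer than $\cov$ null sets cannot cover a set of positive measure. Hence there is $t\notin\bigcup_{s\in X}N_s$ for which $E^t=\{s:(s,t)\in E\}$ has positive measure. Any $s\in X\cap(E^t\setminus N^t)$ contradicts \eqref{eq:alt}. \qed

\subsection{Proof of Proposition \ref{prop:core}}

We apply Lemma \ref{lem:sep} twice.

\emph{Step 1: the carrier $C$.} Call a pair $(r,\beta)\in R\times\M(S\times\Omega)$ \emph{transversal} if the marginals of $\beta$ satisfy
\[
\beta_S\le ds,\qquad\beta_\Omega\in\Lambda,\qquad\mu_{rs}\perp\beta_\Omega\ \text{ for $\beta_S$-almost every $s$}.
\]
The transversal pairs form an analytic set, and transversality is preserved when $\beta$ is restricted to a Borel set. Let $A$ be the analytic set of the measures $\delta_r\otimes\beta$ with $(r,\beta)$ transversal. Let $\rho=dr\,ds\,\mu_{rs}(d\omega)$.

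Suppose that a mixture $\alpha=\int\delta_r\otimes\beta\;\pi(dr,d\beta)$ of members of $A$ is not singular to $\rho$. Choose a Borel set $B$ with $0\ne\alpha|_B\ll\rho$. After replacing each $\beta$ by its restriction to the section $B_r$, we may assume that $0\ne\alpha\ll\rho$. Now disintegrate $\pi$, $\alpha$ and $\rho$ over $R$. By uniqueness of disintegration, there are a point $r$ and a Borel family $(\beta_t)_{t\in[0,1]}$, with every $(r,\beta_t)$ transversal, such that
\begin{equation}\label{eq:fibre}
0\ne\int_0^1\beta_t\,dt\ \ll\ ds\,\mu_{rs}(d\omega).
\end{equation}
Since $(\beta_t)_S\le ds$, we can write
\[
dt\,\beta_t(ds,d\omega)=ds\,dt\,\kappa_{st}(d\omega)
\]
with a Borel map $\kappa$ into $\M(\Omega)$. By \eqref{eq:fibre}, $\kappa$ is not almost everywhere zero, and $\kappa_{s\bullet}\ll\mu_{rs}$ for almost every $s$. For almost every $t$ we have $\kappa_{\bullet t}=(\beta_t)_\Omega\in\Lambda$ and $(\beta_t)_S=\kappa_{st}(\Omega)\,ds$. Thus (C1) holds, and transversality gives (C2). We have found a crossing, contrary to the assumption.

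Lemma \ref{lem:sep} now gives a carrier $C$ of $\rho$. It is a random carrier of $\mu$, and
\begin{equation}\label{eq:C}
\beta(C_r)=0\qquad\text{for every transversal pair }(r,\beta).
\end{equation}

\emph{Step 2: the carrier $D$.} Given $\nu$, consider the Borel set
\[
Z=\{(r,s,t,\omega):\mu_{rs}\perp\nu_{rt},\ \omega\in C_{rs}\}.
\]
Let $\mathcal G$ be the set of measures $\Gamma$ carried by $Z$ whose $(r,s,t)$-marginal is at most $dr\,ds\,dt$. This set is Borel, and it is closed under mixtures and restrictions. The set $A'$ of $(r,t,\omega)$-marginals of its members is therefore analytic. It is also closed under mixtures, by the Jankov--von Neumann selection theorem.

We claim that every member of $A'$ is singular to $\rho'=dr\,dt\,\nu_{rt}(d\omega)$. Otherwise, by restriction, some non-zero $\Gamma\in\mathcal G$ has its $(r,t,\omega)$-marginal absolutely continuous with respect to $\rho'$. Write $\Gamma=dr\,dt\,\beta_{rt}(ds,d\omega)$. For almost every $(r,t)$, the measure $\beta=\beta_{rt}$ satisfies $\beta_S\le ds$ and $\beta_\Omega\ll\nu_{rt}$, and it is carried by the corresponding section of $Z$. So $(r,\beta)$ is transversal and $\beta$ is carried by $C_r$. By \eqref{eq:C}, $\beta=0$. Hence $\Gamma=0$, and the claim follows.

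Lemma \ref{lem:sep} yields a random carrier $D$ of $\nu$ that is null for all members of $A'$. Consider the analytic set
\[
E=\{(r,s,t):\mu_{rs}\perp\nu_{rt},\ C_{rs}\cap D_{rt}\ne\varnothing\}.
\]
On $E$, choose a universally measurable selection $\omega(r,s,t)\in C_{rs}\cap D_{rt}$. The image of $1_E\,dr\,ds\,dt$ on the graph of this selection belongs to $\mathcal G$. Its marginal in $A'$ gives $D$ a mass equal to the measure of $E$. So $E$ is null. \qed

\subsection{Proof of Theorem \ref{thm:random}}

Each measure in $V[G]$ is a Borel function of countably many of the random reals. Two measures are conditionally independent given the random reals that they share. The next lemma, proved in the appendix, lets us restrict each measure to countably many patterns of sharing.

\begin{lemma}\label{lem:kurepa}
There is a family $\K$ of countable subsets of $\omega_2$ such that, for every countable $X\subseteq\omega_2$, some member of $\K$ contains $X$ and the family $\{X\cap J:J\in\K\}$ is countable.
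\end{lemma}

We regard $G$ as a point of $[0,1]^{\omega_2}$ and use the following standard facts \cite{BJ,Fremlin}. Here $I\in V$ denotes a countable subset of $\omega_2$.
\begin{enumerate}
\item[(R1)] Every point in $V[G]$ of a Polish space coded in $V$ has the form $f(G|I)$, for some $I$ and some Borel map $f$ coded in $V$.
\item[(R2)] $G|I$ lies in no Borel null set coded in $V$.
\item[(R3)] $V[G|I]$ satisfies CH, and $V[G]$ arises from it by adding $\aleph_2$ random reals.
\item[(R4)] In $V[G]$ we have $\non=\aleph_1<\aleph_2=\cov$.
\end{enumerate}
By (R4) and Theorem \ref{thm:zfc}(3), a crossing rules out the duality.

For the converse, assume that there is no crossing in $V[G]$. By (R1) and (R3), we may assume that $\Omega$ and the analytic set $\Lambda$ are coded in $V$. Membership in $\Lambda$ is absolute, so in $V$ the same code describes an analytic model. That model has no crossing. Indeed, once Borel null sets of exceptions are fixed, (C1) and (C2) are $\Pi^1_2$ statements, and they would persist to $V[G]$ by Shoenfield's theorem.

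\emph{Construction in $V$.} A \emph{type} is a triple $\tau=(\delta,\mathcal E,f)$, where $\delta$ is a countable ordinal, $\mathcal E$ is a countable family of subsets of $\delta$, and $f$ is a random measure on $[0,1]^\delta$. By CH, we can well-order the types so that each has only countably many predecessors.

For a type $\tau$ and $e\in\mathcal E$, apply Proposition \ref{prop:core} to $f$ with $R=[0,1]^e$ and $S=[0,1]^{\delta\setminus e}$. This gives a random carrier $C^{\tau,e}$. Next let $\tau'=(\delta',\mathcal E',f')\ge\tau$, and let $e'\in\mathcal E'$ have the same order type as $e$. Identify $e'$ with $e$ by the increasing bijection, and take $T=[0,1]^{\delta'\setminus e'}$. The proposition gives a random carrier $D^{\tau,e,\tau',e'}$ of $f'$.

Let $H^{\tau'}$ be the intersection of all sets $C^{\tau',e'}$ and all sets $D^{\tau,e,\tau',e'}$ with $\tau\le\tau'$. This intersection is countable, so $H^{\tau'}$ is a random carrier of $f'$. For $\tau\le\tau'$ and $e,e'$ as above, almost every $(r,s,t)$ satisfies
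\begin{equation}\label{eq:H}
f(r,s)\perp f'(r,t)\quad\Longrightarrow\quad H^\tau_{rs}\cap H^{\tau'}_{rt}=\varnothing .
\end{equation}
That \eqref{eq:H} holds outside a given Borel null set is a $\Pi^1_1$ statement. It therefore remains true in $V[G]$.

Still in $V$, fix $\K$ as in Lemma \ref{lem:kurepa}. For $I\in\K$, let $j_I:\delta_I\to I$ be the increasing enumeration, and put $\mathcal E_I=\{j_I^{-1}(J):J\in\K\}$. This family is countable.

\emph{The carriers in $V[G]$.} Let $\mu\in\Lambda$. By (R1), $\mu=f(u)$ with $u=G\circ j_I$, for some $I\in\K$ and some Borel map $f:[0,1]^{\delta_I}\to\M(\Omega)$ coded in $V$.

We may assume that, in $V$, the map $f$ takes values in $\Lambda$. To see this, choose in $V$ Borel sets $B_0\subseteq f^{-1}(\Lambda)\subseteq B_1$ of equal measure. The second inclusion is $\Pi^1_1$, so $u\in B_1$. By (R2), $u\in B_0$, and we can redefine $f$ to be zero off $B_0$.

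Now $\tau=(\delta_I,\mathcal E_I,f)$ is a type, and we set $C_\mu=H^\tau_u$. By (R2), this is a carrier of $\mu$.

Let $\mu\perp\nu$, with chosen data $(I,\tau)$ and $(J,\tau')$, say with $\tau\le\tau'$. Put $e=j_I^{-1}(J)$ and $e'=j_J^{-1}(I)$. Both have the order type of $I\cap J$. Under the increasing enumerations, the restrictions of $G$ to $I\cap J$, $I\setminus J$ and $J\setminus I$ form a point $(r,s,t)$. By (R2), it avoids the exceptional null set of \eqref{eq:H}. Hence $C_\mu\cap C_\nu=\varnothing$, and Lemma \ref{lem:basic} gives the duality. \qed

\section{Finite-dimensional models}\label{sec:tame}

For finite-dimensional models, a basis of $\R$ can play the role of the random reals, and no additional axiom is needed.

Fix an o-minimal expansion of the real field; see \cite{vdD}. ``Definable'' means definable in this structure with parameters. The basic case is that of semialgebraic sets and maps. One may also allow $\exp$, $\log$ and restricted analytic functions.

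\begin{definition}
A model $\pp=\{P_\theta:\theta\in\Theta\}$ on $\R^n$ is \emph{tame} if there is a definable map $F:\Theta\times(0,1)^k\to\R^n$ such that each $P_\theta$ has the same null sets as the image of Lebesgue measure under $F(\theta,\cdot)$.
\end{definition}

Only the null sets are restricted, so the densities can be arbitrary. Tame models are analytic, because definable maps are Borel.

\begin{lemma}\label{lem:leaves}
For a tame model there is a definable family $(V_a)_{a\in A}$ of non-empty embedded $C^1$ submanifolds of $\R^n$, of dimensions $d_a$, with the following property. If $\sigma_a$ is the $d_a$-dimensional Hausdorff measure on $V_a$, then $L$ consists of the finite signed measures dominated by a countable sum of the $\sigma_a$.
\end{lemma}

\begin{proof}
Let $U_{\theta,d}$ be the set of points near which $F(\theta,\cdot)$ is $C^1$ of constant rank $d$. By cell decomposition, for each $\theta$ these finitely many open sets cover the cube up to a null set. Suppose that $U_{\theta,d}\ne\varnothing$. By the constant rank theorem, its image $W$ is a definable set of dimension $d$, and the image of Lebesgue measure on $U_{\theta,d}$ is equivalent to $d$-dimensional Hausdorff measure on $W$. Let $V_{\theta,d}$ be the set of points of $W$ near which $W$ is a $C^1$ submanifold of dimension $d$. The rest of $W$ has smaller dimension. The family $(V_{\theta,d})$ is as required.
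\end{proof}

We fix any such family and call its members \emph{leaves}. A \emph{box} is a product of bounded open intervals. A point counts as a box of dimension zero.

\begin{definition}
A \emph{geometric crossing} consists of boxes $S,T,U$ and definable $C^1$ maps $a:S\to A$, $b:T\to A$ and $x:S\times T\times U\to\R^n$ such that, at every $(s,t,u)$,
\begin{enumerate}
\item[(G1)] $x(s,t,u)\in V_{a(s)}\cap V_{b(t)}$, and the two leaves have different germs at this point;
\item[(G2)] $\rank\partial_{(t,u)}x=d_{a(s)}$ and $\rank\partial_{(s,u)}x=d_{b(t)}$.
\end{enumerate}
It is \emph{degenerate} if $T$ is a point.
\end{definition}

In words, every leaf of one family meets every leaf of a second family, and the intersections sweep out an open part of each leaf. Both conditions are preserved when the boxes are shrunk.

\begin{theorem}\label{thm:tame}
A tame model falls into exactly one of the following cases.
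\begin{enumerate}
\item[(a)] There is no geometric crossing. Then the duality holds.
\item[(b)] There is a degenerate geometric crossing. Then the model is not pre-Hahn-localizable, and the duality fails.
\item[(c)] There is a geometric crossing, but no degenerate one. Then the model is pre-Hahn-localizable. The duality holds under CH and fails if $\non<\cov$.
\end{enumerate}
\end{theorem}

In case (a), Lemma \ref{lem:basic} provides disjoint supports. The Hahn-extension of \cite{KK} is therefore available for $\co_\sigma(\pp)$.

\begin{theorem}\label{thm:decide}
There is an algorithm which, given a formula with rational coefficients for a semialgebraic map $F$, determines which case of Theorem \ref{thm:tame} holds. If ZFC is consistent, the duality for this model is provable in ZFC in case (a), refutable in case (b), and independent in case (c).
\end{theorem}

\subsection{Proof of Theorem \ref{thm:tame}}

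\begin{lemma}\label{lem:geo}
A geometric crossing gives rise to a crossing. A degenerate geometric crossing gives rise to a degenerate crossing.
\end{lemma}

\begin{proof}
Shrink the boxes so that $d_{a(s)}$ and $d_{b(t)}$ are constant, and give each box its uniform distribution. Let $\kappa_{st}$ be the law of $x(s,t,\cdot)$. By (G2), the maps $x(s,\cdot,\cdot)$ and $x(\cdot,t,\cdot)$ are submersions into their leaves. Hence $\kappa_{s\bullet}\ll\sigma_{a(s)}$ and $\kappa_{\bullet t}\ll\sigma_{b(t)}$. This proves (C1). It also proves (C2) if the two dimensions differ.

Assume that the dimensions agree. Fix $t_0$ and put $W=V_{b(t_0)}$. If the definable set $x^{-1}(W)$ is not null, it contains an open box. Let $(s,t,u)$ be a point of this box. Submersions are open maps, so $W$ contains relative neighbourhoods of $x(s,t,u)$ in both $V_{a(s)}$ and $V_{b(t)}$. The three manifolds have the same dimension, and hence the same germ at this point. This contradicts (G1). Thus $\kappa_{s\bullet}(W)=0$ for almost every $s$, while $W$ carries $\kappa_{\bullet t_0}$. Now (C2) follows from Fubini's theorem.
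\end{proof}

Pass to a reduct in a countable language that contains the language of ordered rings, and add finitely many constants, so that the family $(V_a)$ is definable without parameters. We recall some facts from \cite[Section 1]{Pillay}.

The definable closure $\dcl$ is a pregeometry on $\R$, so independent sets and bases make sense. In the semialgebraic case this is algebraic independence. For finite tuples $x$ and $r$, let $\dim(x/r)$ be the least dimension of an $r$-definable set containing $x$. If $w\in\R^m$ is independent over $r$, then every $r$-definable set containing $w$ is a neighbourhood of $w$, and every $r$-definable map is $C^1$ near $w$.

For $a\in\dcl(r)$, put
\[
V_a[r]=\{x\in V_a:\dim(x/r)=d_a\}.
\]
This set arises from $V_a$ by removing countably many definable sets of smaller dimension. So it is a carrier of $\sigma_a$.

\begin{lemma}\label{lem:generic}
Let $r,s,t$ be finite tuples with $(s,t)$ independent over $r$. Let $a\in\dcl(r,s)$ and $b\in\dcl(r,t)$. Suppose that $V_a$ and $V_b$ have different germs at some $x\in V_a[r,s]\cap V_b[r,t]$. Then there is a geometric crossing. If $t$ is empty, there is a degenerate one.
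\end{lemma}

\begin{proof}
Let $u$ be a maximal subtuple of $x$ that is independent over $(r,s,t)$. Then $(s,t,u)$ is independent over $r$, and there are $r$-definable maps with
\[
a=\alpha(s),\qquad b=\beta(t),\qquad x=\xi(s,t,u).
\]
On a box around $(s,t,u)$, these maps are $C^1$ and satisfy (G1), and the two ranks and two dimensions in (G2) are constant.

Let $m=\rank\partial_{(t,u)}\xi$. Since $\xi(s,\cdot,\cdot)$ maps into $V_a$, we have $m\le d_a$. The image under $\xi(s,\cdot,\cdot)$ of a small rational box around $(t,u)$ is $(r,s)$-definable, has dimension $m$, and contains $x$. Hence $m\ge\dim(x/r,s)=d_a$. The second equality in (G2) follows in the same way.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tame}]
The negative statements in (b) and (c) follow from Lemma \ref{lem:geo} and Theorem \ref{thm:zfc}.

For the positive statements, let $\q$ be maximal among the pairwise singular families of probability measures in which each $Q$ is dominated by a single $\sigma_{a(Q)}$. By Lemma \ref{lem:leaves}, $\q$ is a maximal singular family. Let $D_Q\subseteq V_{a(Q)}$ be the set on which a Borel density of $Q$ is positive.

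\emph{Case (a).} Fix a basis $\mathcal B$ of $\R$ for $\dcl$. For each $a\in A$, choose a finite set $I_a\subseteq\mathcal B$ with $a\in\dcl(I_a)$, and put $C_a=V_a[I_a]$. We apply Lemma \ref{lem:generic} with
\[
r=I_a\cap I_b,\qquad s=I_a\setminus I_b,\qquad t=I_b\setminus I_a .
\]
It shows that $V_a$ and $V_b$ have the same germ at every point of $C_a\cap C_b$.

For $Q\in\q$ and $a=a(Q)$, let $S_Q$ be the set of $x\in C_a$ with
\[
\lim_{\varepsilon\downarrow0}\frac{\sigma_a(D_Q\cap B(x,\varepsilon))}{\sigma_a(B(x,\varepsilon))}=1 .
\]
By Lebesgue's density theorem, $S_Q$ is a carrier of $Q$. Suppose that $x\in S_Q\cap S_{Q'}$. Then $\sigma_{a(Q)}=\sigma_{a(Q')}$ near $x$, and both $D_Q$ and $D_{Q'}$ have density one at $x$ for this measure. Their intersection thus has positive measure near $x$, so $Q$ and $Q'$ are not singular. Hence $Q=Q'$. Lemma \ref{lem:basic} gives the duality.

\emph{Case (c).} We claim that $\sigma_a|_{V_b[b]}\ll\sigma_b$ for all $a,b\in A$. This is clear if $d_a\ge d_b$. Suppose that $d_a<d_b$ and $\sigma_a(V_b[b])>0$. Then there is a point $x\in V_a[a,b]\cap V_b[b]$, and the germs at $x$ differ because the dimensions do. Apply Lemma \ref{lem:generic} with $r=b$, with $t$ empty, and with $s$ a maximal subtuple of $a$ that is independent over $b$. It gives a degenerate geometric crossing, which is excluded. This proves the claim.

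For $Q\in\q$ and $b=a(Q)$, put $S_Q=D_Q\cap V_b[b]$. By the claim, $Q'|_{S_Q}\ll Q$ for every $Q'\in\q$. So $Q'(S_Q)=\delta_{QQ'}$, and the model is pre-Hahn-localizable. Theorem \ref{thm:zfc} gives the duality under CH.
\end{proof}

\subsection{Proof of Theorem \ref{thm:decide}}

A geometric crossing may involve semialgebraic maps of any degree. We show that it suffices to search in finitely many semialgebraic families, so that Tarski's decision procedure applies. We use standard facts from \cite{BCR}.

The proof of Lemma \ref{lem:leaves} produces a formula for the leaves from a formula for $F$. Consider the semialgebraic set
\[
Z=\{(a,b,x):x\in V_a\cap V_b\text{ and the germs of $V_a$ and $V_b$ at $x$ differ}\}.
\]
It has a finite partition into sets $Z_i$ with the following properties.
\begin{enumerate}
\item[(i)] The projection $Y_i\subseteq A\times A$ of $Z_i$ is a $C^1$ manifold on which $d_a$ and $d_b$ are constant.
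\item[(ii)] A semialgebraic map $(a,b,v)\mapsto(a,b,\chi_i(a,b,v))$ is a $C^1$ diffeomorphism from $Y_i\times(0,1)^{k_i}$ onto $Z_i$.
\item[(iii)] $Y_i$ is relatively open in the zero set of a polynomial $p_i$.
\end{enumerate}
Indeed, $C^1$ cell decomposition gives (i) and (ii). A semialgebraic set has the same dimension as its Zariski closure. After removing a subset of smaller dimension, it is therefore a manifold that is relatively open in this closure. Subdividing the $Y_i$ by induction on the dimension gives (iii).

Fix $i$ and write $p_i(a,b)=\langle\phi(a),\psi(b)\rangle$, with polynomial maps $\phi,\psi$ into some $\R^N$. For a linear subspace $H\subseteq\R^N$, put
\[
A_H=\{a\in A:\phi(a)\in H\},\qquad B_H=\{b\in A:\psi(b)\in H^\perp\}.
\]
If $H$ is coded by its projection matrix, these are semialgebraic families. Cell decomposition of their total spaces gives finitely many semialgebraic families $A^j_H$ and $B^l_H$ that partition $A_H$ and $B_H$, and whose members are empty or $C^1$ cells. The polynomial $p_i$ vanishes on $A_H^j\times B_H^l$. By (iii), the intersection of $Y_i$ with this product is relatively open in the product.

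We claim that a geometric crossing exists if and only if there are $i,j,l,H$, a point $(a,b)\in Y_i\cap(A^j_H\times B^l_H)$ and $v\in(0,1)^{k_i}$ such that, at $(a,b,v)$,
\begin{equation}\label{eq:rank}
\begin{aligned}
&\chi_i(a,\cdot,\cdot)\text{ has rank $d_a$ on }B^l_H\times(0,1)^{k_i},\\
&\chi_i(\cdot,b,\cdot)\text{ has rank $d_b$ on }A^j_H\times(0,1)^{k_i}.
\end{aligned}
\end{equation}

Assume \eqref{eq:rank}. The ranks are lower semicontinuous and cannot exceed the dimensions of the leaves. So \eqref{eq:rank} holds near $(a,b,v)$. Semialgebraic charts of the two cells, together with $\chi_i$, then form a geometric crossing.

Conversely, take a geometric crossing. Shrink its boxes so that $(a(s),b(t),x(s,t,u))$ stays in a single $Z_i$. Let $H$ be the span of $\phi(a(S))$. Since $p_i(a(s),b(t))=0$ for all $s$ and $t$, we have $a(S)\subseteq A_H$ and $b(T)\subseteq B_H$. Keeping $H$ fixed, shrink again so that $a(S)\subseteq A_H^j$ and $b(T)\subseteq B_H^l$. By (ii), there is a $C^1$ map $v$ with
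\[
x(s,t,u)=\chi_i\bigl(a(s),b(t),v(s,t,u)\bigr).
\]
The chain rule and (G2) give \eqref{eq:rank}. This proves the claim. The same argument characterizes degenerate geometric crossings, with $B_H^l$ replaced by a singleton $\{b\}\subseteq B_H$.

Both characterizations are first-order sentences about the real field. The correctness of the decompositions above is also first-order. They can therefore be chosen with real algebraic coefficients, and found by listing all candidates and testing each with Tarski's procedure. The same procedure then decides the two sentences.

Every true first-order sentence about the real field is provable in ZFC. So ZFC proves that the model is in the case found by the algorithm. Both CH and $\non<\cov$ are consistent relative to ZFC, and the last assertion follows from Theorem \ref{thm:tame}. \qed

\section{Examples of the three cases}\label{sec:ex}

Infinite Gaussian samples are among the examples of \cite{KK}. When singular covariances are allowed, finite samples give non-dominated models too, and their behaviour depends on the sample size. Here and below, independence statements assume that ZFC is consistent.

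\begin{proposition}\label{prop:gauss}
Let $n,d\ge1$ and $\varnothing\ne K\subseteq\{0,\dots,d\}$. Consider
\[
\pp=\{N(m,\Sigma)^{\otimes n}:m\in\R^d,\ \rank\Sigma\in K\},
\]
and put $K'=\{k\in K:k\ge n-1\}$.
\begin{enumerate}
\item If $|K'|\ge2$, the duality fails.
\item If $K'=\{k\}$ with $n\le k<d$, the duality is independent of ZFC.
\item In all other cases, the duality holds.
\end{enumerate}
\end{proposition}

In particular, for unrestricted covariances the duality holds if and only if $n>d$. For a fixed rank $0<k<d$, it is provable if $n>k$ and independent otherwise.

\begin{proof}
The model is semialgebraic. Its leaves are the sets $W^n$, where $W$ is an affine subspace with $\dim W\in K$. Let $S_W$ be the set of samples in $W^n$ whose affine hull has dimension $\min(\dim W,n-1)$. It carries Lebesgue measure on $W^n$.

Suppose that $|K'|\le1$. Then $S_W$ and $S_{W'}$ can meet only if $\dim W=\dim W'$. If also $W\ne W'$, the set $(W\cap W')^n$ is null in both leaves. So the model is pre-Hahn-localizable. In case (3), each $W$ is either the affine hull of every sample in $S_W$, or equal to $\R^d$. The sets $S_W$ are then disjoint, which proves (3).

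The remaining cases rest on one observation. Let $z_1,\dots,z_n$ be independent standard Gaussian vectors in $\R^j$, with $n\le j+1$. Let $g$ be an independent random affine map on $\R^j$ whose coefficients have a joint density. Then $(z_i,g(z_i))_{i\le n}$ has a density, because the $z_i$ are almost surely affinely independent.

For (1), take $k<k'$ in $K'$, and let $g:\R^k\to\R^{k'-k}$ have standard Gaussian coefficients. Let $\kappa_g$ be the law of $(z_i,g(z_i))_{i\le n}$ given $g$. It has a density on the leaf belonging to the graph of $g$. Its average has a density on the leaf $(\R^{k'})^n$. This is a degenerate crossing.

For (2), let $g,h:\R^k\to\R$ be independent affine functions with standard Gaussian coefficients. Draw independent standard Gaussian $y_1,\dots,y_n\in\R^{k-1}$. Let $z_i=(y_i,w_i)$ be the almost surely unique solution of $g(z_i)=h(z_i)$, and let $\kappa_{gh}$ be the law of $(z_i,g(z_i))_{i\le n}$ given $(g,h)$. Given $g$ alone, we have $w_i=e(y_i)$ for an affine function $e$ whose coefficients have a density. By the observation, $\kappa_{g\bullet}$ has a density on the leaf belonging to the graph of $g$. The same holds for $\kappa_{\bullet h}$ and $h$. The two graphs differ almost surely, so $\kappa$ is a crossing. Theorem \ref{thm:zfc} now gives (1) and (2).
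\end{proof}

The next example shows that case (a) reaches beyond estimable models, and that it differs from case (c) by an arbitrarily small perturbation.

\begin{example}\label{ex:contact}
Fix $\varepsilon\in\R$, and let $Z$ be standard normal. Consider the model on $\R^3$ consisting of the laws of
\[
(a_1,a_2,Z)\quad\text{and}\quad(Z,\ \varepsilon b_1Z+b_2,\ b_1),\qquad a,b\in\R^2 .
\]
The leaves form two families of lines, and each family partitions $\R^3$. By Fubini's theorem, a Lebesgue measurable set that is conull on every line of one family is conull in $\R^3$. So no Lebesgue measurable statistic can identify even the family almost surely.

A geometric crossing must pair lines from different families. The lines with parameters $a$ and $b$ meet exactly if
\[
a_2=\varepsilon b_1a_1+b_2,
\]
and then only in the point $(a_1,a_2,b_1)$. By (G2), neither parameter can be constant along a geometric crossing.

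If $\varepsilon\ne0$, the displayed equation is the incidence relation between points and non-vertical lines in the plane. Two distinct points do not lie on two distinct lines. Hence there is no geometric crossing, and the duality holds in ZFC.

If $\varepsilon=0$, then $a=(s,0)$, $b=(t,0)$ and $x=(s,0,t)$ form a geometric crossing, and there is no degenerate one. So the duality is independent of ZFC.
\end{example}

\section{Strictly unbiased tests}\label{sec:test}

A test is an $\f^\pp$-measurable function $\phi:\Omega\to[0,1]$. It is \emph{strictly unbiased} for hypotheses $H_0$ and $H_1$ if
\[
\sup_{\mu\in H_0}\int\phi\,d\mu<\inf_{\nu\in H_1}\int\phi\,d\nu .
\]
For dominated hypotheses, Kraft \cite{Kraft} showed that such a test exists exactly if the convex hulls of $H_0$ and $H_1$ have positive distance in total variation. In general, one has to pass to finitely additive measures \cite{LRR}. Klein and K\"ostenberger \cite{KK} recovered Kraft's criterion under their disjointness assumption. On a Polish space, that assumption is also necessary if the criterion is to hold for all hypotheses in $\Lambda$.

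\begin{proposition}\label{prop:kraft}
The duality holds if and only if any two non-empty sets of probability measures $H_0,H_1\subseteq\Lambda$ with $d_{TV}(\co(H_0),\co(H_1))>0$ admit a strictly unbiased test.
\end{proposition}

\begin{proof}
Assume the duality. The Hahn--Banach theorem gives $\ell\in L'$ with $\sup_{H_0}\ell<\inf_{H_1}\ell$. Represent $\ell$ by a bounded function, and rescale it affinely into $[0,1]$.

Conversely, label the members of a maximal singular family $\q$ injectively by sequences $(e_n(Q))_n\in\{0,1\}^{\mathbb N}$. Fix $n$, and let $H_i$ be the set of probability measures dominated by some $Q$ with $e_n(Q)=i$. If both sets are non-empty, their convex hulls have distance one. Take a strictly unbiased test $\phi$ and a number $c$ strictly between its level and its power. Each $H_i$ is closed under conditioning on events. Hence $\psi_n=1_{\{\phi>c\}}$ equals $e_n(Q)$ $Q$-a.s.\ for every $Q\in\q$. If one of the $H_i$ is empty, a constant $\psi_n$ has this property. The sets $\bigcap_n\{\psi_n=e_n(Q)\}$ are disjoint and contain carriers, so Lemma \ref{lem:basic} applies.
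\end{proof}

Thus, under their respective assumptions, Theorems \ref{thm:zfc}, \ref{thm:random}, \ref{thm:tame} and \ref{thm:decide} also determine the models in which Kraft's criterion is valid for all hypotheses. Example \ref{ex:contact} shows that the resulting tests need not be Lebesgue measurable, even when ZFC proves that they exist.

\section{Appendix: Proofs of the auxiliary lemmas}

\begin{proof}[Proof of Lemma \ref{lem:sep}]
By embedding $Y$ in a compact metric space, we may assume that $Y$ is compact. For $B\subseteq\M(Y)$, put
\[
\gamma(B)=\inf_f\Bigl(\int(1-f)\,d\rho+\sup_{\alpha\in B}\int f\,d\alpha\Bigr),
\]
where $f:Y\to[0,1]$ is Borel and $\sup\varnothing=0$. We show that the monotone set function $\gamma$ is a Choquet capacity.

Let $B_n\uparrow B$, and choose $f_n$ within $1/n$ of optimal for $B_n$. Along a subsequence, the two terms of the sum converge separately. There are convex combinations $g_n\in\co\{f_m:m\ge n\}$ that converge $\rho$-almost everywhere. Dominated convergence and Fatou's lemma, applied to $f=\liminf g_n$, give $\gamma(B)\le\lim\gamma(B_n)$.

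Let $K\ne\varnothing$ be compact, and let $\bar K$ be the compact convex set of its mixtures. For every Borel $f$, the sum in the definition of $\gamma(K)$ is at least
\[
\sup_{\alpha\in\bar K}(\rho\wedge\alpha)(Y).
\]
By the minimax theorem, the infimum over continuous $f$ equals this number. So it is the value of $\gamma(K)$, and continuous functions suffice. Consequently, if $\gamma(K)<c$, then $\gamma(O)<c$ for some open $O\supseteq K$.

By assumption, $\gamma(K)=0$ for all compact $K\subseteq A$. Choquet's capacitability theorem gives $\gamma(A)=0$. Choose $f_n$ for which the sum defining $\gamma(A)$ is below $2^{-n}$. Then $\{f_n\to1\}$ is the required carrier.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:kurepa}]
By recursion on the ordinals $\gamma<\omega_2$ of cofinality $\omega$, we choose increasing chains $(A^\gamma_\xi)_{\xi<\omega_1}$ of countable unbounded subsets of $\gamma$, with union $\gamma$. Let $\K$ consist of the finite unions of singletons and of tails $A^\gamma_\xi\setminus\alpha$, where $\alpha<\gamma$. We require that
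\begin{equation}\label{eq:coh}
A^\gamma_\xi\cap\beta\in\K\qquad\text{for all }\beta<\gamma .
\end{equation}
This condition involves only earlier chains. It makes $\K$ closed under intersections with intervals.

For a countably infinite set $X\subseteq\omega_2$, let $\gamma'$ be the largest limit ordinal in which $X\cap\gamma'$ is unbounded. Then $\gamma'$ has cofinality $\omega$ and $X\setminus\gamma'$ is finite. So $X$ is covered by a member of $\K$ as soon as the chain for $\gamma'$ is chosen. This proves the covering property, and it also lets the recursion continue.

Indeed, at stage $\gamma$ take $0=\beta_0<\beta_1<\cdots$ with supremum $\gamma$. Given a countable $X\subseteq\gamma$, cover $\{\beta_n\}\cup(X\cap[\beta_n,\beta_{n+1}))$ by a member of $\K$ contained in $[\beta_n,\beta_{n+1})$. The union of these members contains $X$, is unbounded in $\gamma$, and satisfies \eqref{eq:coh}. Since $|\gamma|\le\aleph_1$, repeating this $\omega_1$ times gives the chain.

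Finally, fix a countable $X$. We show by induction on $\beta\le\omega_2$ that there are only countably many sets $X\cap\beta\cap J$ with $J\in\K$. The step is immediate unless $\beta$ is a limit and $X\cap\beta$ is unbounded in $\beta$. In that case, $\beta$ has cofinality $\omega$. Since $J\cap\beta\in\K$, there is $\alpha\in X\cap\beta$ such that $J\cap[\alpha,\beta)$ is empty or equal to some $A^\beta_\xi\setminus\alpha$. There are countably many choices for $\alpha$, and by induction countably many for $X\cap\alpha\cap J$. An increasing $\omega_1$-chain has only countably many traces on $X$. This completes the induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BJ} T. Bartoszy\'nski and H. Judah, \emph{Set Theory: On the Structure of the Real Line}, A K Peters, 1995.

\bibitem{BCR} J. Bochnak, M. Coste and M.-F. Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{BDP} P. Bouafia and T. De Pauw, Localizable locally determined measurable spaces with negligibles, arXiv:2105.11331.

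\bibitem{Cohen} S. N. Cohen, Quasi-sure analysis, aggregation and dual representations of sublinear expectations in general spaces, \emph{Electron. J. Probab.} 17 (2012).

\bibitem{DP} T. De Pauw, Undecidably semilocalizable metric measure spaces, arXiv:1909.10190.

\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.

\bibitem{EK} P. Erd\H{o}s and S. Kakutani, On non-denumerable graphs, \emph{Bull. Amer. Math. Soc.} 49 (1943), 457--461.

\bibitem{Fremlin} D. H. Fremlin, \emph{Measure Theory}, Vol. 5, Chapter 55, Torres Fremlin, 2008.

\bibitem{Kechris} A. S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem{KK} I. Klein and G. K\"ostenberger, Can the $L^1$-$L^\infty$ duality be restored for non-dominated families of probability measures?, arXiv:2605.04912.

\bibitem{Kraft} C. Kraft, Some conditions for consistency and uniform consistency of statistical procedures, \emph{Univ. California Publ. Statist.} 2 (1955).

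\bibitem{LRR} M. Larsson, A. Ramdas and J. Ruf, A complete characterization of testable hypotheses, arXiv:2601.05217.

\bibitem{LMS} F.-B. Liebrich, M. Maggis and G. Svindland, Model uncertainty: a reverse approach, \emph{SIAM J. Financial Math.} 13 (2022).

\bibitem{MPW} R. D. Mauldin, D. Preiss and H. von Weizs\"acker, Orthogonal transition kernels, \emph{Ann. Probab.} 11 (1983), 970--988.

\bibitem{Pan} G. Pantsulaia, On separation properties for families of probability measures, \emph{Georgian Math. J.} 10 (2003), 335--341.

\bibitem{Pillay} A. Pillay, On groups and fields definable in o-minimal structures, \emph{J. Pure Appl. Algebra} 53 (1988), 239--255.

\bibitem{Preiss} D. Preiss, A note on Rainwater's theorem, arXiv:2609.36306.

\bibitem{Sch1} J. H. Schmerl, A generalization of Sierpi\'nski's paradoxical decompositions: coloring semialgebraic grids, \emph{J. Symb. Log.} 77 (2012).

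\bibitem{Sch2} J. H. Schmerl, Deciding the chromatic numbers of algebraic hypergraphs, \emph{J. Symb. Log.} 83 (2018).

\bibitem{STZ} H. M. Soner, N. Touzi and J. Zhang, Quasi-sure stochastic analysis through aggregation, \emph{Electron. J. Probab.} 16 (2011), 1844--1879.

\bibitem{Tod} S. Todorcevic, \emph{Walks on Ordinals and Their Characteristics}, Birkh\"auser, 2007.

\end{thebibliography}
\end{document}
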